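# One Fourier Expansion for All Feature Subsets: Limits under Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent binary features, truncating one Fourier expansion of the label gives the Bayes error of every feature subset. Heidari, Sreedharan, Shamir and Szpankowski extend this characterization to correlated features by orthogonalizing the parities separately for each subset. We ask how well a single expansion can replace these, when it may depend on the feature distribution but not on the label. We consider $d$ binary features with full support, in which any two disjoint groups have maximal correlation at most $\rho$ given any values of other features. For orthonormal bases, we show that the minimax truncation error on bounded labels is $\Theta(\min\{1,\rho\sqrt d\})$.

We then allow Parseval frames of unlimited redundancy. The *margin* of an expansion is the least Fourier weight it assigns to a feature whose removal raises the Bayes error from $0$ to at least $1/4$. For bases, the best guaranteed margin decays exponentially in $\rho^2d$. For frames and large $d$, it lies between $1/(400(1+\rho^2d))$ and $3\ln^8 d/(\rho^2d)$. In particular, there are distributions with $\rho=d^{-1/2+o(1)}$ on which every frame, for some parity label, gives nearly the same score to subsets with Bayes errors $0$ and $1/2-o(1)$.

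## I. Introduction

Under a product distribution, the conditional expectation of a label given the features in $J$ is the sum of its Fourier terms indexed by subsets of $J$. One list of coefficients therefore evaluates all feature subsets at once. For correlated binary features, Heidari et al. [1] construct orthonormal parities by a Gram–Schmidt process. They express the Bayes error of $J$ through the 1-norm of an expansion in these parities [1, Lemma 1 and Theorem 2]. Their parities, however, are built anew for each $J$.

It is natural to try to remove this dependence on $J$, at least approximately and for weakly dependent features. One could search for a better ordering, average over orderings, choose an unrelated basis, or use an overcomplete system. This paper determines how much such changes can achieve in the worst case: up to constants in the exponent for bases, and up to a polylogarithmic factor for overcomplete systems.

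### A. Main Contributions

All distributions below are on $\{-1,1\}^d$ and have full support. The parameter $\rho$ bounds their conditional maximal correlations (Definition 3). Expansions may depend on the distribution, but not on the label.

*1) Orthonormal bases:* For $d\ge4$, the minimax squared truncation error on bounded labels lies between $1-e^{-c\rho^2d}$ and $1-e^{-\rho^2d}$. The best guaranteed margin also decays exponentially in $\rho^2d$ (Theorem 1).

*2) The benefit of redundancy:* Every distribution in the class has a Parseval frame with margin at least $1/(400(1+\rho^2d))$ (Theorem 2). High-temperature Ising models have frames whose margin is bounded below independently of $d$ (Proposition 1).

*3) A converse for all frames:* Our main result is a construction, for large $d$, on which every frame has margin at most $3\ln^8d/(\rho^2d)$ (Theorems 2 and 3). A random parity label has $d/2$ indispensable features on average. Any frame assigns them a total weight of only $O(\rho^{-2}\ln^8d)$ on average.

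When $\rho\sqrt d$ is small, the distribution is already close to a product in relative entropy (Lemma 1). Up to logarithmic factors, this is thus the only regime in which a bound on $\rho$ guarantees an accurate common expansion.

The converses use parities of many features, and the main construction is probabilistic and asymptotic. We do not know how much of the factor $\ln^8d$ is necessary. Our positive results assume that the distribution is known and make no claim about running time.

### B. Related Works

The generalized Hoeffding decomposition keeps each component a function of its own variables and gives up mutual orthogonality [2], [3]. Its form on the Boolean cube is developed in [4], and stability constants for it are studied in [5]. Gur, Lifshitz and Liu [6] give an approximate Efron–Stein decomposition for $\epsilon$-product distributions, whose pairwise conditional maximal correlations are at most $\epsilon$. Their error terms carry dimension-dependent factors, and the symmetrization theorem of Hopkins [7] assumes $\epsilon\le2^{-\Omega(d)}$. These works analyze particular decompositions, mostly on general alphabets. We know of no earlier converse covering all subset-indexed expansions. Our examples are $\rho$-product, so our converses apply to the class of [6], [7] as well.

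Several of our tools have known origins. Reweighting a product basis by the square root of a density ratio is due to Soize and Ghanem [8]. Proposition 1 applies the Gaussian decomposition used by Bauerschmidt and Bodineau [9]. The certificates in our converses follow the dual method of quantum state discrimination [10]. In particular, Lemma 2 is a relative of the zero-error bounds of Buzet and Chailloux [11], adapted to allow errors. Deriving variance inequalities from a small discrete Hessian is the approach of Anari et al. [12]. We prove the version we need in Lemma 5.

*Notations:* The distribution $D$ has mass function $p>0$. Inner products and norms of functions are taken under $D$, and $|\cdot|$ is the Euclidean norm of a vector. We write $x^J$ for the restriction of $x$ to $J\subseteq[d]$, and $x\oplus i$ for $x$ with coordinate $i$ flipped. Set $\chi_T(x)=\prod_{i\in T}x_i$ and $\phi_S(x)=\prod_{i\in S}(x_i-\mathbb EX_i)/\sqrt{\operatorname{Var}X_i}$. The uniform average over a subcube $C$ is $\operatorname{Avg}_C$. Relative entropy is in nats, and all implied constants are absolute.

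## II. Fourier Expansions Shared by All Subsets

### A. Bases and frames

Write $f^{\subseteq J}=\mathbb E[f(X)\mid X^J]$. If the label is $Y=f(X)\in\{-1,1\}$, the Bayes error of $J$ is [1]

$$L_f(J)=\tfrac12\big(1-\|f^{\subseteq J}\|_1\big). \tag{1}$$

**Definition 1.** A *frame* is a finite family of real functions $\psi_{S,a}$, each tagged with a set $S\subseteq[d]$, such that the weights $W_S(f)=\sum_a\langle f,\psi_{S,a}\rangle^2$ satisfy $\sum_SW_S(f)=\|f\|_2^2$ for all $f$. A *basis* is an orthonormal frame with one function $\psi_S$ for each $S$.

The function $\psi_{S,a}$ may depend on all the features. Any positive semidefinite quadratic forms $W_S$ that sum to $\|f\|_2^2$ come from a frame, by diagonalizing each form. Hence frames can be averaged. The orthogonalized parities of [1], in any ordering, form a basis.

Define the truncation to $J$, its weight, and the gain of a feature $i\in J$ by

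$$Q_Jf=\sum_{S\subseteq J}\sum_a\langle f,\psi_{S,a}\rangle\psi_{S,a},\qquad W(f,J)=\sum_{S\subseteq J}W_S(f),$$

$$\Delta(f,J,i)=W(f,J)-W(f,J\setminus i).$$

The map from coefficients to functions is the adjoint of an isometry, so it is a contraction. Therefore

$$\big|\|Q_Jf\|_1-\|Q_{J\setminus i}f\|_1\big|\le\|Q_Jf-Q_{J\setminus i}f\|_2\le\sqrt{\Delta(f,J,i)}. \tag{2}$$

### B. Problem formulation

We would like to use $Q_Jf$ in place of $f^{\subseteq J}$ in (1). By (2), this requires every indispensable feature to have a substantial gain.

**Definition 2 (Margin).** A triple $(f,J,i)$, with $f$ taking values in $\{-1,1\}$ and $i\in J$, is *critical* if $L_f(J)=0$ and $L_f(J\setminus i)\ge1/4$. The *margin* of a frame is the minimum of $\Delta(f,J,i)$ over critical triples, or $1$ if there are none.

For a critical triple,

$$1-\|f^{\subseteq J\setminus i}\|_2^2\ge1-\|f^{\subseteq J\setminus i}\|_1\ge\tfrac12. \tag{3}$$

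So for independent features the basis $\{\phi_S\}$ has margin at least $1/2$.

**Definition 3 (Dependence coefficient).** For disjoint $A,B,K\subseteq[d]$, let $\varrho(A;B\mid x^K)$ be the largest correlation between a function of $X^A$ and a function of $X^B$ given $X^K=x^K$. It is zero if $A$ or $B$ is empty. Let $\varrho(D)$ be its maximum over $A,B,K$ and $x^K$.

Enlarging $B$ cannot decrease this correlation, so it suffices to consider partitions $(A,B,K)$ of $[d]$. If $E_J$ denotes the operator $f\mapsto f^{\subseteq J}$, then $\varrho(D)=\max_{I,J}\|E_IE_J-E_{I\cap J}\|$. Since $Q_IQ_J=Q_{I\cap J}$ in any basis, $\varrho(D)$ measures the obstruction visible from two subsets at a time.

## III. Orthonormal Bases

### A. Reweighted parities

For $R\subseteq[d]$, let $q_R(x)=p(x^{R^c})\prod_{j\in R}p(x_j)$. The map $f\mapsto f\sqrt{p/q_R}$ is an isometry onto $L^2(q_R)$. Expand

$$f\sqrt{p/q_R}=\sum_{S\subseteq R}F_S(x^{R^c})\,\phi_S(x).$$

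Put $W^R_S(f)=\mathbb E[F_S^2]$ for $S\subseteq R$, and $W_S^R=0$ otherwise. These forms define a frame. For $R=[d]$, it is the basis $\psi_S=\phi_S\sqrt{q_{[d]}/p}$.

**Lemma 1.** *If $\varrho(D)\le\rho$, then $\mathrm{KL}(p\|q_R)\le\rho^2|R|$. In the frame $W^R$, every critical triple with $i\in R$ has gain at least $\frac1{26}e^{-2\rho^2|R|}$.*

*Proof:* The $\chi^2$-divergence between a joint law and the product of its two marginals is the sum of the squared nontrivial singular values of the conditional expectation operator. If one variable is binary, there is only one such value, the maximal correlation. Hence $I(X_j;X^V)\le\rho^2$ whenever $j\notin V$. The chain rule gives the first claim.

Write $q=q_R$, and let $\mathcal E=\{x:f(x)\ne f(x\oplus i)\}$. This event is determined by $x^{J\setminus i}$. Predicting the label by replacing $X_i$ with a fair coin has error $p(\mathcal E)/2$, so $p(\mathcal E)\ge1/2$. Replacing $X_i$ with its more likely value shows that $\pi_\pm=\mathbb P\{X_i=\pm1\}$ lie in $[1/4,3/4]$.

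Let $V=J\cup R^c$ and $b=\mathbb E_q[\sqrt{p/q}\mid X^V]>0$. Since $f$ depends only on $x^J$, the gain is $\Delta=\mathbb E_q\operatorname{Var}_q(fb\mid X^{V\setminus i})$. Let $b_\pm$ be the values of $b$ at $x_i=\pm1$, and let $\bar b=\pi_+b_++\pi_-b_-$. On $\mathcal E$, the conditional variance is $\pi_+\pi_-(b_++b_-)^2\ge\bar b^2/3$. Thus

$$\Delta\ge\tfrac13\big(\mathbb E_q[\bar b\,1_{\mathcal E}]\big)^2=\tfrac13\Big(\sum_{\mathcal E}\sqrt{pq}\Big)^2.$$

The log-sum inequality gives $\sum_{\mathcal E^c}p\ln(p/q)\ge-1/e$. By Jensen's inequality,

$$\sum_{\mathcal E}\sqrt{pq}\ge p(\mathcal E)\exp\Big(-\frac1{2p(\mathcal E)}\sum_{\mathcal E}p\ln\frac pq\Big)\ge\tfrac12e^{-\rho^2|R|-1/e}.$$

The claim follows because $12e^{2/e}<26$. ■

### B. The optimal performance of a basis

**Theorem 1.** *There is a constant $c>0$ such that the following hold for all $d\ge4$ and $0<\rho\le1$.*

*(a) Every $D$ with $\varrho(D)\le\rho$ has a basis with margin at least $\frac1{26}e^{-2\rho^2d}$ such that*

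$$\|Q_Jf-f^{\subseteq J}\|_2^2\le1-e^{-\rho^2d}\quad\text{for all }J\text{ and all }|f|\le1.$$

*(b) There is a $D$ with $\varrho(D)\le\rho$ on which every basis has margin at most $2e^{-c\rho^2d}$ and satisfies, for some $T$,*

$$\|Q_T\chi_T-\chi_T^{\subseteq T}\|_2^2\ge1-e^{-c\rho^2d}.$$

*Proof of (a):* Take the basis $W^{[d]}$, whose margin is bounded in Lemma 1. Identify $f$ with the Euclidean vector $f\sqrt p$. On the fiber with a given $x^J$, this vector has squared norm at most $p(x^J)$. The operators $E_J$ and $Q_J$ act on the fiber as the projections onto the unit vectors

$$v=\sqrt{p(\cdot\mid x^J)},\qquad v'=\sqrt{\textstyle\prod_{j\notin J}p(x_j)}.$$

Their difference has squared operator norm $1-(v\cdot v')^2$. By Jensen's inequality, this is at most $1-e^{-\ell(x^J)}$, where $\ell(x^J)=\mathrm{KL}(v^2\|v'^2)$. Lemma 1 with $R=J^c$ gives $\mathbb E\ell\le\rho^2d$. Summing over fibers and using concavity proves (a).

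*Proof of (b):* Let $t=t_0\rho$ for a small constant $t_0\le1/2$, and let $m=\lfloor d/4\rfloor$. Take $m$ independent blocks of four features, each with law

$$p_0(x)=(1+t\,x_1x_2x_3x_4)/16.$$

Any remaining features are independent and fair. For a partition $(A,B,K)$, a block meeting both $A$ and $B$ has conditional maximal correlation $t$, and any other block has $0$. The maximal correlation of a collection of independent pairs is the largest of the individual ones [13]. Hence $\varrho(D)=t\le\rho$.

*Step 1: one block.* In $\mathbb R^{16}$, use the orthonormal vectors $e_T=\chi_T/4$, $T\subseteq[4]$. Let $\Pi_S$ project onto the span of $\{e_T:T\supseteq S\}$, and let $P$ be multiplication by $p_0$. Put

$$\sigma_S=\frac1{16}\sum_{T\supseteq S}(\chi_T\sqrt{p_0})(\chi_T\sqrt{p_0})^{\mathsf T}=P^{1/2}\Pi_SP^{1/2}.$$

The matrix $16P$ is block diagonal over the eight pairs $\{T,T^c\}$, with blocks $\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$. Set $a=2t/3$. Let $\Theta$ have the block $\operatorname{diag}(1+a,1)$ on the pair $(\emptyset,[4])$, and the block $\left(\begin{smallmatrix}1&a\\a&1\end{smallmatrix}\right)$ on each of the other seven pairs.

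A nonempty $S$ is not contained in $\emptyset$, nor in both members of a pair. So $\Pi_S\Theta\Pi_S=\Pi_S$ for $S\ne\emptyset$. Also $\|\Theta\|=1+a$. Let $c_\emptyset=1+a$ and $c_S=1$ otherwise. Then $\|\Theta^{1/2}\Pi_S\Theta^{1/2}\|=c_S$, and therefore

$$\sigma_S\preceq c_SZ,\qquad Z=P^{1/2}\Theta^{-1}P^{1/2}. \tag{4}$$

We have $\sum_Sc_S^2=16+2a+a^2$ and

$$256\operatorname{tr}Z^2=7\Big(\frac{1+t}{1+a}\Big)^2+7\Big(\frac{1-t}{1-a}\Big)^2+\frac1{(1+a)^2}+1+\frac{2t^2}{1+a}.$$

The sum of these two quantities is

$$32+14(t^2-4at+3a^2)+4a^2+2t^2+O(t^3)=32-\tfrac89t^2+O(t^3).$$

For small $t_0$, the arithmetic–geometric mean inequality now gives

$$\Big(\sum_Sc_S^2\cdot\operatorname{tr}Z^2\Big)^{1/2}\le1-\frac{t^2}{36}+O(t^3)\le e^{-t^2/40}. \tag{5}$$

*Step 2: all blocks.* For $S\subseteq[4m]$, define $\sigma_S$ and $c_S$ as products over the blocks. Then (4) gives $\sigma_S\preceq c_SZ^{\otimes m}$. Through $f\mapsto f\sqrt{p_0^{\otimes m}}$, regard these matrices as operators on the functions of the first $4m$ features. Extend them by zero on the orthogonal complement in $L^2(D)$. For any basis and uniformly random $T\subseteq[4m]$,

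$$\mathbb E_TW(\chi_T,T)=\sum_{S\subseteq[4m]}\langle\psi_S,\sigma_S\psi_S\rangle\le\sum_{S\subseteq[4m]}c_S\langle\psi_S,Z^{\otimes m}\psi_S\rangle\le e^{-mt^2/40}.$$

The last step uses Cauchy–Schwarz, (5), and $\sum_S\langle\psi_S,Z^{\otimes m}\psi_S\rangle^2\le(\operatorname{tr}Z^2)^m$, which holds by orthonormality.

Take $c=t_0^2/280$ and note that $m\ge d/7$. The truncation claim follows from $\|Q_T\chi_T-\chi_T\|_2^2=1-W(\chi_T,T)$. Moreover, some nonempty $T$ has $W(\chi_T,T)\le2e^{-c\rho^2d}$. For $i\in T$, the triple $(\chi_T,T,i)$ is critical, since $|\mathbb E[X_i\mid X^{[d]\setminus i}]|\le t\le1/2$. Its gain is at most $W(\chi_T,T)$. ■

## IV. Redundant Expansions

### A. What redundancy can achieve

For weak pairwise interactions, frames remove the dependence on dimension entirely. The following is proved in Appendix A.

**Proposition 1.** *Let $p(x)\propto\exp(\frac12x^{\mathsf T}Mx+\theta^{\mathsf T}x)$, where $0\preceq M\preceq\alpha I$ and $\alpha<1$. There is a frame such that, for all $f$ and $J$,*

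$$(1-\alpha)\|f-f^{\subseteq J}\|_2^2\le\|f\|_2^2-W(f,J)\le\|f-f^{\subseteq J}\|_2^2.$$

*Its margin is at least $(1-\alpha)/2$.*

One might expect a similar statement whenever $\varrho(D)$ is small. In the worst case, however, redundancy only improves the exponential loss of Theorem 1 to a nearly linear one.

**Theorem 2.** *There is a constant $d_0$ such that the following hold for all $0<\rho\le1$.*

*(a) Every $D$ with $\varrho(D)\le\rho$ has a frame with margin at least $\dfrac1{400(1+\rho^2d)}$.*

*(b) For $d\ge d_0$, there is a $D$ with $\varrho(D)\le\rho$ on which every frame has margin at most $\dfrac{3\ln^8d}{\rho^2d}$.*

*Proof of (a):* Partition $[d]$ into at most $1+2\rho^2d$ sets $R$ of size at most $\lfloor\rho^{-2}\rfloor$, and average the frames $W^R$. All gains are nonnegative. By Lemma 1, the set containing $i$ has gain at least $1/(26e^2)>1/200$. ■

Part (b) follows from a stronger statement about an average parity.

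**Theorem 3.** *Let $d\ge d_0$ and $0<\rho\le1$, and suppose that $s=\lceil\rho^{-2}\ln^8d\rceil\le d/2$. There is a $D$ with $\varrho(D)\le\rho$ that has the following properties.*

*(i) For all $T$ and $i\in T$, the triple $(\chi_T,T,i)$ is critical, and $\|\chi_T^{\subseteq T\setminus i}\|_2^2=O(1/\ln d)$.*

*(ii) For every frame and uniformly random $T\subseteq[d]$,*

$$\mathbb E_T\sum_{i\in T}\Delta(\chi_T,T,i)\le s+2.$$

*Proof of Theorem 2(b):* Suppose $2s\le d$. Since $\mathbb E|T|=d/2$, some critical triple has gain at most $2(s+2)/d\le3\ln^8d/(\rho^2d)$. If $2s>d$, the claimed bound is at least $1$ and holds trivially. ■

The next three subsections prove Theorem 3.

### B. A subcube criterion

The first step replaces the quantifier over frames with a property of the distribution. It applies when $D$ is concentrated on points that are atypical in every large subcube.

**Lemma 2.** *Suppose $h>0$ and $\operatorname{Avg}_Ch\le1$ for every subcube $C$ of dimension at least $s$. Then every frame satisfies*

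$$\mathbb E_T\sum_{S\subseteq T,\ |S|\ge s}W_S(\chi_T)\le\mathbb E[1/h(X)].$$

*Proof:* Let $\psi$ be a frame element with tag $S$, where $|S|\ge s$. Let $C$ range over the subcubes whose free coordinates are $S$. Parseval's identity in the coordinates outside $S$, followed by Cauchy–Schwarz, gives

$$\begin{aligned}2^{-d}\sum_{T\supseteq S}\langle\chi_T,\psi\rangle^2&=2^{-|S|}\sum_C\Big(\sum_{x\in C}p(x)\chi_S(x)\psi(x)\Big)^2\\&\le\sum_C(\operatorname{Avg}_Ch)\sum_{x\in C}\frac{p(x)^2\psi(x)^2}{h(x)}\le\sum_x\frac{p(x)^2\psi(x)^2}{h(x)}.\end{aligned}$$

Definition 1, applied to the indicator of $x$, shows that $\sum_{S,a}\psi_{S,a}(x)^2=1/p(x)$. Summing over the frame elements completes the proof. ■

### C. Construction of the distribution

We need a log-density that fluctuates substantially on every $s$-dimensional subcube, although its second differences are small everywhere. We use a smooth Gaussian field of a low-dimensional projection of $x$. Because of the projection, the union bound over all conditionings costs about $\sqrt s$ rather than $\sqrt d$. This yields the nearly optimal dependence on $\rho$.

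By the restricted isometry property of random sign matrices [14], there is an $N\times d$ matrix $\Phi$ with entries $\pm N^{-1/2}$ and $N=O(s\ln d)$ such that

$$\tfrac12|u|\le|\Phi u|\le2|u|\quad\text{whenever }u\text{ has at most }2s\text{ nonzero entries}. \tag{6}$$

The vector $\Phi x$ takes at most $(d+1)^N$ values on the cube. Set

$$\tau=\frac{80\ln d}s,\qquad\kappa=2\sqrt{\ln d},\qquad\eta=d^{-2}.$$

Let $G$ be the centered Gaussian field on the cube with covariance

$$\Sigma(x,y)=\exp\big(-\tfrac\tau2|\Phi(x-y)|^2\big).$$

The value $G(x)$ depends on $x$ only through $\Phi x$. Define $g=\kappa G$ and $p\propto e^g$.

The following three lemmas are proved in Appendices B–D. The first two assume that $d$ is large.

**Lemma 3.** *With probability at least $0.8$, every subcube $C$ of dimension at least $s$ and both $t\in\{\kappa/2,\kappa\}$ satisfy*

$$\big|\ln\operatorname{Avg}_Ce^{tG}-t^2/2\big|\le\eta.$$

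The *discrete Hessian* of a function $g$ is the symmetric matrix $H(x)$ with zero diagonal and

$$H_{ij}(x)=g(x\oplus i\oplus j)-g(x\oplus i)-g(x\oplus j)+g(x),\qquad i\ne j.$$

**Lemma 4.** *There is a number $\beta=O(s^{-1/2}\ln^{7/2}d)$ such that, with probability at least $0.9$, for all $x$ every principal submatrix of $H(x)$ of order at most $2s$ has operator norm at most $\beta$.*

**Lemma 5.** *Let $\mu\propto e^g$ be any distribution on $\{-1,1\}^m$, $m\ge2$, whose discrete Hessian has operator norm at most $\beta$ everywhere. If $\beta\lceil\log_2m\rceil\le1/8$, then $\varrho(\mu)\le2\beta$.*

### D. Proof of Theorem 3

Fix a realization of $G$ satisfying Lemmas 3 and 4.

*Step 1: small groups.* Since $s\ge\ln^8d$, we have $\beta\lceil\log_2(2s)\rceil=O(\ln\ln d/\sqrt{\ln d})\le1/8$. Lemmas 4 and 5 give $\varrho(A;B\mid x^K)\le2\beta$ for every partition with $|A|,|B|\le s$.

*Step 2: large groups.* Suppose $|A|>s$. Split $A$ into $A_0$ and $A_1$ with $|A_0|=s$, and condition on $x^K$. The law of $(X^{A_1},X^B)$ is obtained by summing $e^g$ over $s$-dimensional subcubes. By Lemma 3, any two of its probabilities are within a factor $e^{2\eta}$. Its density relative to the product of its two marginals therefore lies in $[e^{-4\eta},e^{4\eta}]$. Hence

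$$\varrho(A_1;B\mid x^K)\le e^{4\eta}-1\le5\eta.$$

For functions $u(X^A)$ and $v(X^B)$ of unit variance,

$$\operatorname{Cov}(u,v)=\mathbb E\operatorname{Cov}(u,v\mid X^{A_1})+\operatorname{Cov}\big(\mathbb E[u\mid X^{A_1}],v\big).$$

Applying Cauchy–Schwarz to the first term gives

$$\varrho(A;B\mid x^K)\le\max_{x^{A_1}}\varrho(A_0;B\mid x^{K\cup A_1})+5\eta.$$

Reduce $B$ in the same way if necessary. The assumption $2s\le d$ implies $\rho\ge d^{-1/2}$, so for large $d$,

$$\varrho(D)\le2\beta+10\eta=O\big(\rho/\sqrt{\ln d}\big)\le\rho.$$

*Step 3: Bayes errors.* Lemma 3, applied to the subcubes $x_i=\pm1$, gives $|\mathbb EX_i|\le\eta$. For $i\in T$,

$$\|\chi_T^{\subseteq T\setminus i}\|_2=\big\|\mathbb E[X_i\mid X^{T\setminus i}]\big\|_2\le\eta+\varrho(D)=O\big(1/\sqrt{\ln d}\big).$$

Together with (1), this proves (i).

*Step 4: gains.* Let $h=\exp(\kappa G/2-\kappa^2/8-\eta)$. By Lemma 3, $h$ satisfies the hypothesis of Lemma 2. Applying Lemma 3 to the whole cube gives

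$$\mathbb E[1/h]=e^{\kappa^2/8+\eta}\,\frac{\operatorname{Avg}e^{\kappa G/2}}{\operatorname{Avg}e^{\kappa G}}\le e^{3\eta-\kappa^2/4}\le\frac2d. \tag{7}$$

The weights of $\chi_T$ sum to one. Splitting the next sum at $|S|=s$ and using Lemma 2, we obtain

$$\mathbb E_T\sum_{i\in T}\Delta(\chi_T,T,i)=\mathbb E_T\sum_{S\subseteq T}|S|\,W_S(\chi_T)\le s+d\cdot\frac2d.$$

This proves (ii). ■

### E. Consequences

**Corollary 1.** *Let $D$ be the distribution constructed for Theorem 3, and let $\epsilon=3\ln^8d/(\rho^2d)$. For every frame, there are a parity $f=\chi_T$ and a feature $i\in T$ such that*

$$L_f(T)=0,\qquad L_f(T\setminus i)\ge\tfrac12-O\big(1/\sqrt{\ln d}\big),\qquad\|Q_Tf-Q_{T\setminus i}f\|_2\le\sqrt\epsilon.$$

*Moreover, $\big|W(f,J)-\|f^{\subseteq J}\|_2^2\big|\ge\frac{1-\epsilon}2-O(1/\ln d)$ for $J=T$ or $J=T\setminus i$.*

*Proof:* Choose a triple with gain at most $\epsilon$, as in the proof of Theorem 2(b). The first claims follow from (1), (2) and Theorem 3(i). For the last claim, the two true squared norms differ by $1-O(1/\ln d)$, whereas the two weights differ by at most $\epsilon$. ■

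The uninformative frame $W_\emptyset(f)=W_{[d]}(f)=\frac12\|f\|_2^2$ estimates $\|f^{\subseteq J}\|_2^2$ within $1/2$ for every label and subset. For $\rho=d^{-1/2}\ln^5d$, no frame has an asymptotically smaller worst-case error on $D$.

**Remark 1.** The converses also hold for labels and subsets confined to $k\le d$ features, with $k$ in place of $d$ in the hypotheses and bounds. Append independent fair features, which leave $\varrho$ unchanged [13]. For bases, take $m=\lfloor k/4\rfloor$ in the proof of Theorem 1. For frames, restrict all forms to functions of the first $k$ features, and add those with $S\not\subseteq[k]$ to $W_\emptyset$. The relevant gains do not change.

**Remark 2.** An exact Parseval identity is not essential. Suppose that linear maps $f\mapsto f_S$ satisfy

$$\sum_S\|f_S\|_2^2\le b\|f\|_2^2,\qquad\Big\|\sum_{S\in\mathcal F}f_S\Big\|_2^2\le b\sum_{S\in\mathcal F}\|f_S\|_2^2$$

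for all $f$ and all families $\mathcal F$. The forms $\|f_S\|_2^2/b$, with the deficit added to $W_\emptyset$, define a frame. So on the distribution of Corollary 1, some parity has truncations to $T$ and $T\setminus i$ within distance $b\sqrt\epsilon$.

The proof of Proposition 1 uses a latent variable that makes the features independent while leaving most of their variance. The same example shows that weak dependence alone does not provide such a variable.

**Corollary 2.** *For the distribution constructed for Theorem 3, if $X_1,\dots,X_d$ are conditionally independent given a random variable $V$, then $\sum_i\mathbb E\operatorname{Var}(X_i\mid V)\le2(s+2)$.*

*Proof:* Put $m_i=\mathbb E[X_i\mid V]$. Given $V$, independently make $X_i$ fair with probability $1-|m_i|$, and otherwise set it to the sign of $m_i$. This represents $X$ as a uniform point of a random subcube $C$ with

$$\mathbb E\dim C=\sum_i\mathbb E(1-|m_i|)\ge\tfrac12\sum_i\mathbb E\operatorname{Var}(X_i\mid V).$$

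If $\dim C\ge s$, Jensen's inequality gives $\operatorname{Avg}_C(1/h)\ge1$. By (7), this event has probability at most $2/d$. Hence $\mathbb E\dim C\le s+2$. ■

## Appendix A: Proof of Proposition 1

Let $V=M^{1/2}X+\xi$, where $\xi$ is an independent standard Gaussian vector. The joint density is proportional to $\exp(-|v|^2/2+(M^{1/2}v+\theta)^{\mathsf T}x)$. Thus the features are independent given $V$.

Let $W_S(f)$ be the expectation over $V$ of the squared $S$th Fourier coefficient of $f$ under this product law. These forms define a frame, and

$$\|f\|_2^2-W(f,J)=\mathbb E\operatorname{Var}(f\mid X^J,V).$$

The upper bound follows from the law of total variance.

For the lower bound, condition on $X^J$ throughout. The matrix $\operatorname{Cov}(X\mid V)$ is diagonal with entries at most one. So the negative log-density of $V$ has Hessian

$$I-M^{1/2}\operatorname{Cov}(X\mid V=v)M^{1/2}\succeq(1-\alpha)I.$$

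The function $\bar f(v)=\mathbb E[f\mid V=v]$ satisfies

$$|\nabla\bar f(v)|^2=|M^{1/2}\operatorname{Cov}(X,f\mid V=v)|^2\le\alpha\operatorname{Var}(f\mid V=v).$$

The Brascamp–Lieb inequality [15] gives

$$\operatorname{Var}\bar f\le\frac{\mathbb E|\nabla\bar f|^2}{1-\alpha}\le\frac\alpha{1-\alpha}\mathbb E\operatorname{Var}(f\mid V).$$

Hence $(1-\alpha)\operatorname{Var}f\le\mathbb E\operatorname{Var}(f\mid V)$. Averaging over $X^J$ proves the lower bound.

For a critical triple, the upper bound gives $W(f,J)=1$. The lower bound and (3) give $1-W(f,J\setminus i)\ge(1-\alpha)/2$. ■

## Appendix B: Proof of Lemma 3

Larger subcubes are disjoint unions of $s$-dimensional ones, so it suffices to treat dimension $s$. Write $G(x)=\xi\cdot z_x$, where $\xi$ is a finite-dimensional standard Gaussian vector and $z_x\cdot z_y=\Sigma(x,y)$. Define the convex set

$$\Omega=\{\xi:\kappa\max_x|G(x)|\le s/100\}.$$

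The field consists of at most $(d+1)^N$ distinct standard Gaussian variables. So $\max|G|\le2\sqrt{N\ln d}$ with probability at least $0.9$. Since $\kappa\sqrt{N\ln d}=O(\sqrt s\ln^{3/2}d)$ and $s\ge\ln^8d$, we have $\mathbb P(\Omega)\ge0.9$.

Fix $C$ and $t$, and let $F(\xi)=\ln\operatorname{Avg}_Ce^{tG}-t^2/2$. By Hoeffding's inequality, two independent uniform points of $C$ differ in fewer than $s/4$ coordinates with probability at most $e^{-s/8}$. For every other pair, (6) gives $|\Phi(x-y)|^2\ge s/4$, and hence $\Sigma(x,y)\le e^{-\tau s/8}=d^{-10}$.

*Lipschitz bound.* Let $\pi\propto e^{tG}$ be a probability measure on $C$. On $\Omega$, its density relative to the uniform measure is at most $e^{s/50}$. Therefore

$$|\nabla F|^2=t^2\,\mathbb E_{\pi\otimes\pi}\Sigma\le\kappa^2\big(d^{-10}+e^{s/25-s/8}\big)\le d^{-8}.$$

By convexity of $\Omega$, the function $F$ is $d^{-4}$-Lipschitz there. The function $\tilde F(\xi)=\inf_{\xi'\in\Omega}\{F(\xi')+d^{-4}|\xi-\xi'|\}$ is $d^{-4}$-Lipschitz everywhere and agrees with $F$ on $\Omega$.

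*Location of the median.* We have $\mathbb Ee^F=1$ and

$$\operatorname{Var}e^F=\operatorname{Avg}_{x,y\in C}e^{t^2\Sigma(x,y)}-1\le e^{\kappa^2d^{-10}}-1+e^{\kappa^2-s/8}\le d^{-9}.$$

By Chebyshev's inequality, $|e^F-1|\le d^{-4}$ with probability at least $1-1/d$. Thus $|\tilde F|\le2d^{-4}$ with probability greater than $1/2$. Any median of $\tilde F$ obeys the same bound.

*Concentration.* An $\ell$-Lipschitz function of a standard Gaussian vector differs from its median by more than $r$ with probability at most $2e^{-r^2/(2\ell^2)}$ [16]. Taking $r=\eta/2$ gives $\mathbb P\{|\tilde F|>\eta\}\le2e^{-d^4/8}$. There are at most $2\cdot3^d$ pairs $(C,t)$. A union bound and intersection with $\Omega$ complete the proof. ■

## Appendix C: Proof of Lemma 4

Fix $x$, a set $U$ of size $2s$, and a unit vector $u$ supported on $U$. Flipping coordinate $j$ adds $b_j=-2x_j\Phi e_j$ to $\Phi x$, where $e_j$ is the $j$th coordinate vector. We have $|b_j|=2$, and (6) gives $|\sum_ju_jb_j|\le4$.

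Let $\omega\sim N(0,\tau I_N)$, so that $\Sigma(x,y)=\mathbb E_\omega e^{\mathrm i\,\omega\cdot\Phi(x-y)}$. Put $\zeta_j=e^{\mathrm i\,\omega\cdot b_j}-1$. The variable $u^{\mathsf T}H(x)u/\kappa$ is centered Gaussian, with variance

$$\mathbb E_\omega\Big|\sum_{j\ne l}u_ju_l\zeta_j\zeta_l\Big|^2=\mathbb E_\omega\Big|\Big(\sum_ju_j\zeta_j\Big)^2-\sum_ju_j^2\zeta_j^2\Big|^2.$$

We use the bounds $|\zeta_j|\le|\omega\cdot b_j|$, $|\zeta_j-\mathrm i\,\omega\cdot b_j|\le(\omega\cdot b_j)^2/2$ and $\sum_j|u_j|\le\sqrt{2s}$. With norms taken over $\omega$, they give

$$\Big\|\sum_ju_j\zeta_j\Big\|_4=O(\sqrt\tau+\tau\sqrt s),\qquad\Big\|\sum_ju_j^2\zeta_j^2\Big\|_2=O(\tau).$$

So $u^{\mathsf T}H(x)u$ has standard deviation $O(\kappa(\tau+s\tau^2))=O(s^{-1}\ln^{5/2}d)$.

As a random matrix, the submatrix of $H(x)$ on $U$ is determined by $(U,x^U,\Phi x)$. There are at most $(2d)^{2s}(d+1)^N$ such triples. The norm of a symmetric matrix of order $2s$ is at most twice the maximum absolute value of its quadratic form on a $1/4$-net of the sphere. There is such a net with at most $9^{2s}$ points.

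We therefore need to bound $e^{O(s\ln^2d)}$ Gaussian variables. With probability at least $0.9$, all of them have absolute value at most

$$O(\sqrt s\ln d)\cdot O(s^{-1}\ln^{5/2}d)=O(s^{-1/2}\ln^{7/2}d).$$

Smaller principal submatrices inherit the bound. ■

## Appendix D: Proof of Lemma 5

A *pinning* of $\mu$ is its conditional law given the values of some coordinates, possibly none. Let $\Lambda$ be the least constant such that, under every pinning and for every $u$,

$$\operatorname{Var}u\le\Lambda\sum_{j\text{ free}}\mathbb E\operatorname{Var}(u\mid X^{[m]\setminus j}). \tag{8}$$

Each summand is at most $\frac14\mathbb E(u(X\oplus j)-u(X))^2$.

*Step 1: if $\Lambda\le2$, then $\varrho(\mu)\le2\beta$.* Fix a pinning and a partition $(A,B)$ of its free coordinates. For $i\in B$, let

$$w_i(x)=\frac{\mu(x^A\mid x^B\oplus i)}{\mu(x^A\mid x^B)}.$$

Then $\mathbb E[w_i\mid x^B]=1$. For $j\in A$,

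$$w_i(x\oplus j)-w_i(x)=w_i(x)\tilde H_{ij}(x),\qquad\tilde H_{ij}=e^{H_{ij}}-1.$$

Since $|H_{ij}|\le\beta\le1/8$, we have $|\tilde H_{ij}-H_{ij}|\le H_{ij}^2$. The symmetric matrix $\tilde H-H$ thus has absolute row sums at most $\beta^2$. It follows that $\|\tilde H\|\le2\beta$.

Fix $x^B$, and let $\nu$ be the operator norm of $\operatorname{Cov}(w\mid x^B)$. For a unit vector $z\in\mathbb R^B$, (8) gives

$$\begin{aligned}\operatorname{Var}(z\cdot w\mid x^B)&\le\frac12\,\mathbb E\Big[\sum_{j\in A}\Big(\sum_{i\in B}z_iw_i\tilde H_{ij}\Big)^2\,\Big|\,x^B\Big]\\&\le2\beta^2\sum_{i\in B}z_i^2\,\mathbb E[w_i^2\mid x^B]\le2\beta^2(1+\nu).\end{aligned}$$

Maximizing over $z$ yields $\nu\le4\beta^2$.

Now let $u$ be a function of $x^A$, and put $\bar u(x^B)=\mathbb E[u\mid x^B]$. Since $\bar u(x^B\oplus i)-\bar u(x^B)=\operatorname{Cov}(u,w_i\mid x^B)$, Cauchy–Schwarz gives

$$\sum_{i\in B}\big(\bar u(x^B\oplus i)-\bar u(x^B)\big)^2\le4\beta^2\operatorname{Var}(u\mid x^B).$$

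Applying (8) to $\bar u$ yields $\operatorname{Var}\bar u\le2\beta^2\operatorname{Var}u$. The squared maximal correlation is the maximum of $\operatorname{Var}\bar u/\operatorname{Var}u$, so the claim follows.

*Step 2: if $\varrho(\mu)\le2\beta$, then $\Lambda\le4/3$.* Under a pinning, split the free coordinates into two nearly equal parts $A$ and $B$. On mean-zero functions, the sum of the projections $E_A$ and $E_B$ has norm at most $1+2\beta$. Hence

$$(1-2\beta)\operatorname{Var}u\le\mathbb E\operatorname{Var}(u\mid X^A)+\mathbb E\operatorname{Var}(u\mid X^B).$$

Apply this recursively to the conditional variances until one free coordinate remains. We obtain

$$\Lambda\le(1-2\beta)^{-\lceil\log_2m\rceil}\le\big(1-2\beta\lceil\log_2m\rceil\big)^{-1}\le\tfrac43.$$

*Step 3: continuity.* Let $\Lambda(t)$ be the constant in (8) for $\mu_t\propto e^{tg}$, $0\le t\le1$. Under each of the finitely many pinnings, the two quadratic forms in (8) are continuous in $t$ and positive definite modulo constants. So $\Lambda(t)$ is continuous.

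The Efron–Stein inequality [16] gives $\Lambda(0)\le1$. Steps 1 and 2 apply to every $\mu_t$, and show that $\Lambda(t)$ never lies in $(4/3,2]$. Therefore $\Lambda(1)\le4/3$, and Step 1 completes the proof. ■
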